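# Exact truncation of the basket option PDE and convergence of the deep parametric PDE method without boundary data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The deep parametric PDE method prices basket options by minimising the residuals of the Black–Scholes equation and of the payoff on a bounded domain. The boundary values are unknown and are omitted from the loss, which therefore does not determine the price. We show that they can be replaced, with no truncation error, by finitely many two-point identities between first derivatives. Consider $d$ assets with bounded volatilities, a constant uniformly elliptic covariance, and positions within polynomial factors of the strike. On an ellipsoidal domain of radius $\mathcal O(d)$, the augmented least-squares loss bounds the mean-square distance to the true price with a constant $\mathcal O(d^3)$. If the covariance is also uniformly bounded, a cube of side $\mathcal O(\log d)$ gives stability in the maximum norm, and this order cannot be reduced for our loss. For basket calls, near-minimisers of these losses over tanh networks of size polynomial in $d$ and $1/\varepsilon$ have error $\varepsilon$, on domains independent of $\varepsilon$.

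**Keywords** Deep parametric PDE method · Artificial boundary conditions · Basket options · Change of numéraire · DNN expression rates · Exposure calculation

## 1 Introduction

In this article, we show that a bounded domain suffices to determine the price of a basket option exactly and stably, without any boundary data.

The question arises from the deep parametric PDE method of Glau and Wunderlich (2022, 2023), which trains one network for all times, states and model parameters. Its original convergence proof includes a residual with prescribed boundary values. For a basket, the correct values are themselves basket prices. The boundary residual is dropped in the experiments, and it is absent from the loss in Glau and Wunderlich (2023). Without it, the error bound quoted in Sect. 3.4 of that article fails (Proposition 1 below). With approximate boundary values, the method converges to the solution of a different problem. The same section names two further obstacles to a convergence rate: the derivatives in the loss and the kink of the payoff.

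Our starting point is that each delta of a basket option is an exercise probability under a change of numéraire. Eliminating this probability gives linear identities between first derivatives of the price at two points. We add their residuals to the loss, using only pairs of points inside the domain. For constant, uniformly elliptic covariances with bounded volatilities, and positions within polynomial factors of the strike, we prove the following.

- On ellipsoidal domains of radius at least $c\sqrt d\log(2d)$, the augmented least-squares loss bounds the $L^2$-error up to the boundary. For a radius of order $d$, the constant is $\mathcal O(d^3)$ (Theorem 1).
- For uniformly bounded covariances, a cube of side $\mathcal O(\log d)$ suffices. On the inner half of the cube, the error relative to the notional is at most $\mathcal O(d^{3/2})$ times the largest relative residual (Theorem 2).
- For independent assets with equal weights and volatilities, the augmented loss has spurious zeros on every cube $(x_{\min},x_{\max})^d$ of side at most $\frac12\log d-9$ (Theorem 3).
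- For basket calls, the augmented method converges to the true parametric price with tanh networks of polynomial size (Theorem 4).

These results concern exactness and the dependence on the dimension. Our constants are not optimised, and the required domains are much larger than the one in the experiments of Glau and Wunderlich (2023). We do not analyse the optimiser or the quadrature of the loss, and we do not bound the network weights.

### 1.1 Literature review

Classical solvers truncate the domain and impose asymptotic values or linearity conditions, see Kangro and Nicolaides (2000); Windcliff et al. (2004). The resulting error decays rapidly away from the boundary, but it does not vanish on a fixed domain. Villarino et al. (2022) use conditions of this kind in neural solvers for counterparty credit risk.

Exact artificial boundary conditions are known for a single asset (Han & Wu, 2003; Ehrhardt & Mickens, 2008). They rely on the payoff being trivial outside the domain. The kink of a basket payoff leaves every bounded set, so this approach does not carry over. One can instead map the whole state space to a bounded one, which makes the equation degenerate (Zhu & Li, 2003; in 't Hout & Snoeijer, 2019), or sample residuals on all of $\mathbb R^d$. We are not aware of an earlier exact formulation for baskets that uses only a bounded range of log-prices and no precomputed option prices.

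Residual minimisation in high dimensions was developed by Sirignano and Spiliopoulos (2018). The error analysis for Kolmogorov equations by De Ryck and Mishra (2022) takes boundary data as given. Polynomial expression rates by Monte-Carlo emulation are due to Grohs et al. (2018), and Berner et al. (2020) treat the parametric case. Our Lemma 5 adapts the technique of these three articles. The main new ingredients here are the stability estimates.

The representation of deltas by a change of numéraire is classical (Geman et al., 1995), see Hu et al. (2026) for a recent use of such probabilities for baskets. The functional equation in the proof of Theorem 3 was studied by de Bruijn (1953) and linked to the lognormal distribution by Leipnik (1991).

### 1.2 Structure of the article

Section 2 introduces the method and shows why its loss is insufficient. Section 3 derives the identities and proves the four theorems. Section 4 applies them to exposure calculations, and Sect. 5 concludes.

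## 2 The deep parametric PDE method for basket options

A parameter $\mu$ in a compact set $\mathcal P$ determines the interest rate $r$ and the covariance $C=AA^\top\in\mathbb R^{d\times d}$. We allow either $\mu=(r,A)$ or the parametrisation $\mu=(r,\sigma_1,\dots,\sigma_d,\rho_1,\dots,\rho_{d-1})$ of Glau and Wunderlich (2022). In the second case $A$ is lower triangular, with $\rho_0=0$ and

$$A_{ik}=\sigma_i\sqrt{1-\rho_{k-1}^2}\;\rho_k\cdots\rho_{i-1},\qquad k\le i.$$

Throughout, we assume

$$0\le r\le\bar r,\qquad C_{ii}\le\bar\sigma^2,\qquad C\ge\lambda I,\quad\lambda>0.$$

For some results we also assume $C\le\Lambda I$. In the second parametrisation, $\lambda$ and $\Lambda$ are independent of $d$ if the $\sigma_i$ stay away from zero and the $|\rho_k|$ stay away from one. Indeed, both $C$ and the tridiagonal matrix $C^{-1}$ then have bounded absolute row sums. Unless stated otherwise, $c$ is a generic constant that depends only on $T,\bar r,\bar\sigma,\lambda$.

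Let $b_i=r-C_{ii}/2$ and let $Z$ be a standard normal vector. At time to maturity $\tau\in[0,T]$ and log-prices $x$, a payoff $f$ has the price

$$u_f(\tau,x)=e^{-r\tau}\,\mathbb E f(x+\tau b+\sqrt\tau AZ).$$

We study $u=u_g$ for

$$g(x)=\Big(\sum_{i=1}^d w_ie^{x_i}-K\Big)_+,\qquad w_i\ne0,\quad K\neq0.$$

This includes calls, puts and spreads. A *basket call* has $w_i>0$ and $K>0$. The price solves $\mathcal Ru=0$, where

$$\mathcal Rv=\partial_\tau v+rv-b\cdot\nabla v-\tfrac12C:\nabla^2v .$$

The computational domain is $\mathcal Q=\{(\tau,x):0<\tau\le T,\ x\in\Omega(\tau)\}$. For a centre $x^0\in\mathbb R^d$ we consider two choices:

- the *cube* $\Omega(\tau)=m(\tau)+(-\ell,\ell)^d$ with $m(\tau)=x^0$;
- the *tube* $\Omega(\tau)=\{m(\tau)+Az:|z|<R\}$ with $m(\tau)=x^0+(T-\tau)b$.

The tube follows the mean path of the log-prices. In its coordinates $(\tau,z)$ we have $\mathcal R=\partial_\tau+r-\frac12\Delta_z$.

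A function is *admissible* if it is continuous on $\overline{\mathcal Q}$ and of class $C^{1,2}$ on $\overline{\mathcal Q}\cap\{\tau>0\}$. The price $u$ is admissible. The loss of Glau and Wunderlich (2023) is the mean over $\mu\in\mathcal P$ of $\mathcal J_{\rm int}+\mathcal J_{\rm ic}$ on a cube, where

$$\mathcal J_{\rm int}(v)=|\mathcal Q|^{-1}\int_{\mathcal Q}(\mathcal Rv)^2,\qquad \mathcal J_{\rm ic}(v)=|\Omega(0)|^{-1}\int_{\Omega(0)}(v(0,\cdot)-g)^2 .$$

It is minimised over $\Theta(L,W)$, the tanh networks with input $(\tau,x,\mu)$ and $L$ hidden layers of width $W$. The following is a form of the familiar non-uniqueness for parabolic equations without boundary conditions.

**Proposition 1** *Consider a basket call on any cube. For every $\varepsilon>0$ there is a tanh network $v$ such that, for all $\mu\in\mathcal P$, $\mathcal J_{\rm int}(v)+\mathcal J_{\rm ic}(v)\le\varepsilon$ and $v-u\ge1/\varepsilon$ on $\mathcal Q\cap\{\tau\ge T/2\}$.*

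*Proof* Lemma 5 below gives a network $v_0$ with loss at most $\varepsilon/2$. Let $f\ge0$ be a non-zero smooth payoff with compact support outside the closed cube. Then $v_0+su_f$ has the same loss for every $s$. The function $u_f$ is smooth, and it has a positive lower bound on the cube for $\tau\ge T/2$ and $\mu\in\mathcal P$. Choose $s$ large and use that tanh networks are dense in $C^2$ on compact sets (Hornik, 1991). □

## 3 Exact truncation without boundary data

We prove the stability estimates for fixed $\mu$, with constants that are uniform on $\mathcal P$. The parametric versions follow by taking the mean or the supremum over $\mu$.

### 3.1 Two-point identities and the augmented loss

We treat the strike as an additional position with index $0$. For $i=1,\dots,d$, define

$$y_i=x_i+\log|w_i|,\qquad s_i=\operatorname{sign}w_i,\qquad D_iv=\partial_{x_i}v,$$

and let

$$y_0=\log|K|-r\tau,\qquad s_0=-\operatorname{sign}K,\qquad D_0v=v-\sum_{k=1}^d\partial_{x_k}v.$$

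The *notional* $n=\sum_{k=0}^de^{y_k}$ satisfies $\mathcal Rn=0$ and $D_kn=e^{y_k}$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the unit vectors, and set $\mathbf e_0=0$ and $C_{0k}=C_{k0}=0$. For $i\ne j$ in $\{0,\dots,d\}$, put $x^{ij}=x+\tau C(\mathbf e_i-\mathbf e_j)$ and

$$\mathcal S_{ij}v(\tau,x)=D_iv(\tau,x)-s_is_j\,e^{y_i(\tau,x)-y_j(\tau,x^{ij})}\,D_jv(\tau,x^{ij}).\tag{1}$$

For a payoff $f$, we understand $\mathcal S_{ij}f$ with $\tau=0$.

**Lemma 1** *Let $f$ be locally Lipschitz, with $f$ and $\nabla f$ of at most exponential growth. Then $\mathcal S_{ij}u_f=u_{\mathcal S_{ij}f}$ for $\tau>0$. In particular, $\mathcal S_{ij}u=0$.*

*Proof* Let $Y=\sqrt\tau AZ$, $Y_0=0$ and $X=x+\tau b+Y$. The operators $D_k$ commute with the expectation. By the Cameron–Martin formula,

$$D_ju_f(\tau,x^{ij})=e^{-r\tau}\,\mathbb E\Big[D_jf(X)\,e^{Y_i-Y_j-\tau(C_{ii}-2C_{ij}+C_{jj})/2}\Big].$$

For all indices, including $0$, we have

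$$y_j(\tau,x^{ij})=y_j(\tau,x)+\tau(C_{ij}-C_{jj}),\qquad y_k(0,X)=y_k(\tau,x)+r\tau-\tfrac\tau2C_{kk}+Y_k.$$

Hence the exponential in (1) times the density above equals $e^{y_i(0,X)-y_j(0,X)}$. This proves the first claim. Since $D_kg=s_ke^{y_k}\mathbf 1_{\{g>0\}}$ almost everywhere for $k=0,\dots,d$, we have $\mathcal S_{ij}g=0$. □

We impose each identity on the set

$$\mathcal Q_{ij}=\{(\tau,x)\in\mathcal Q:\ (\tau,x^{ij})\in\mathcal Q,\ \ y_i(\tau,x)<y_j(\tau,x^{ij})\}.$$

There both points lie in the domain, and the coefficient in (1) has modulus below one. The *augmented loss* is

$$\mathcal J=\mathcal J_{\rm int}+\mathcal J_{\rm ic}+\mathcal J_{\rm id},\qquad \mathcal J_{\rm id}(v)=|\mathcal Q|^{-1}\sum_{i\ne j}\int_{\mathcal Q_{ij}}(\mathcal S_{ij}v)^2 .$$

Sampling one term of $\mathcal J_{\rm id}$ costs one additional gradient of the network. We also use the largest relative residual

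$$\mathcal J_\infty(v)=\max\Big\{\sup_{\mathcal Q}\frac{|\mathcal Rv|}{n},\ \sup_{\Omega(0)}\frac{|v(0,\cdot)-g|}{n},\ \max_{i\neq j}\sup_{\mathcal Q_{ij}}\frac{|\mathcal S_{ij}v|}{n}\Big\}.$$

Both losses vanish at $u$.

The required size of the domain depends on

$$a_0=\max_{i,j}|y_i(0,x^0)-y_j(0,x^0)|,\qquad a_1=a_0+(\bar r+3\bar\sigma^2)T,\qquad a=a_1+1+\log d .$$

For $w_i=1/d$, a fixed strike and spot prices in a fixed range, all three are $\mathcal O(\log(2d))$.

Write $\zeta=x-m(\tau)$ and $\zeta_0=0$. For both domains, the numbers $y_k(\tau,m(\tau))+r\tau-y_k(0,x^0)$ lie in $[-\bar\sigma^2T/2,\bar rT]$. Since $|C_{ij}-C_{jj}|\le2\bar\sigma^2$, this gives

$$y_i(\tau,x)-y_j(\tau,x')\le a_1-(\zeta_j-\zeta_i)\qquad\text{for }x'\in\{x,x^{ij}\}.\tag{2}$$

Thus the coefficient in (1) is small whenever $\zeta_j$ is much larger than $\zeta_i$.

### 3.2 Least-squares stability

We work on the tube, in the coordinates $z$, with the weight $\psi=(R^2-|z|^2)/(2R)$. For a function $U$ and a fixed $\tau>0$, let

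$$H=\|U\|,\qquad N=\|\psi U\|,\qquad G=\|\psi\nabla_zU\|,\qquad S^2=\sum_{i\ne j}\|\mathbf 1_{\mathcal Q_{ij}}\mathcal S_{ij}U\|^2,$$

with norms in $L^2(\{|z|<R\})$. Hardy's inequality bounds $H$ by $2G$ plus a multiple of $N$. An energy estimate without boundary data needs a factor below one in place of $2$. The identities provide this improvement.

**Lemma 2** *Let $R\ge12a\sqrt{d/\lambda}$ and $k=3\bar\sigma+(d+2)/R$. Every admissible $U$ satisfies*

$$H\le\tfrac12G+kN+2\bar\sigma R\sqrt d\,S .$$

*Proof* Let $\zeta_*=\max_{0\le i\le d}\zeta_i$ and $\gamma_i=\zeta_*-\zeta_i$. Since $|\zeta_i|\le\bar\sigma|z|$, we have $0\le\zeta_*\le\bar\sigma R$ and $0\le\gamma_i\le2\bar\sigma R$. From $\sum_{i=0}^dD_iU=U$ we obtain

$$z\cdot\nabla_zU=\sum_{i=0}^d\zeta_iD_iU=\zeta_*U-E,\qquad E=\sum_{i=0}^d\gamma_iD_iU.\tag{3}$$

We first estimate $E$. Let $B_{ij}$ be the set where $j$ is the smallest index with $\zeta_j=\zeta_*$ and where $\gamma_i>a$. The point $x^{ij}$ has the coordinates $z^{ij}=z+\tau A^\top(\mathbf e_i-\mathbf e_j)$. On $B_{ij}$,

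$$|z^{ij}|^2\le|z|^2-2\tau\gamma_i+4\tau^2\bar\sigma^2\le|z|^2 .$$

So the shift points inwards, and $\psi(z)\le\psi(z^{ij})$. By (2), the points of $B_{ij}$ belong to $\mathcal Q_{ij}$, and the coefficient in (1) has modulus at most $e^{a_1-\gamma_i}$. As $\gamma e^{-\gamma}$ decreases for $\gamma\ge1$, we have $\gamma_ie^{a_1-\gamma_i}\le a/(ed)$ on $B_{ij}$. Therefore

$$|E|\le a\sum_{i=0}^d|D_iU|+\sum_{i\ne j}\mathbf 1_{B_{ij}}\Big(\frac a{ed}|D_jU(\tau,x^{ij})|+2\bar\sigma R\,|\mathcal S_{ij}U|\Big).$$

The shifts are translations, $\psi\le R/2$, and each point lies in at most $d$ of the sets $B_{ij}$. It follows that

$$\|\psi E\|\le\frac{3a}2\sum_{j=0}^d\|\psi D_jU\|+\bar\sigma R^2\sqrt d\,S\le\frac{3a}2\Big(N+2\sqrt{d/\lambda}\,G\Big)+\bar\sigma R^2\sqrt d\,S,\tag{4}$$

where we used $\lambda|\nabla_xU|^2\le|\nabla_zU|^2$.

Since $\psi$ vanishes on the sphere, integration by parts gives

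$$I:=\frac2R\int\psi\,U\,z\cdot\nabla_zU=H^2-\frac{d+2}R\int\psi U^2.\tag{5}$$

By (3), $I\le H\,(2\bar\sigma N+2\|\psi E\|/R)$. We insert (4) and use $\int\psi U^2\le HN$. The bounds $6a\sqrt{d/\lambda}/R\le1/2$ and $3a/R\le\sqrt\lambda\le\bar\sigma$ finish the proof. □

**Theorem 1** *Let $\mathcal Q$ be a tube with $R\ge12a\sqrt{d/\lambda}$, let $k$ be as in Lemma 2, and set*

$$c_*=R^2e^{(8k^2+1)T}\max\Big\{\frac14,\frac1{4T},32\bar\sigma^2d\Big\}.$$

*Every admissible $v$ satisfies*

$$|\mathcal Q|^{-1}\int_{\mathcal Q}(v-u)^2\le c_*\mathcal J(v),\qquad|\mathcal Q|^{-1}\int_{\mathcal Q}\psi^2|\nabla_z(v-u)|^2\le2c_*\mathcal J(v).$$

*If also $R\ge d$, then $c_*\le c\,dR^2$.*

*Proof* Let $U=v-u$. Then $\mathcal RU=\mathcal Rv$, and $\mathcal S_{ij}U=\mathcal S_{ij}v$ by Lemma 1. We multiply the equation for $U$ by $2\psi^2U$ and integrate. With $\nabla\psi=-z/R$ and (5),

$$(N^2)'+G^2=I-2rN^2+2\int\psi^2U\,\mathcal Rv\le H^2+N^2+\frac{R^2}4\|\mathcal Rv\|^2 .$$

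Lemma 2 yields $H^2\le\frac12G^2+4k^2N^2+16\bar\sigma^2R^2dS^2$. Together, these inequalities give

$$(N^2)'+\max\Big\{H^2,\frac{G^2}2\Big\}\le(8k^2+1)N^2+\frac{R^2}4\|\mathcal Rv\|^2+32\bar\sigma^2R^2dS^2 .$$

The function $N$ is continuous at $\tau=0$, with $N(0)\le\frac R2\|v(0,\cdot)-g\|$. We apply Gronwall's lemma and divide by $T$ times the volume of the ball. For $R\ge d$ we have $k\le3\bar\sigma+3$. □

### 3.3 Stability on cubes of logarithmic size

In this subsection, we assume $C\le\Lambda I$ and let $c$ depend on $\Lambda$ as well. Near a corner of the cube, correlations can move the shifted points outside. We therefore round the corners with

$$\Phi(x)=\sum_{k=1}^d\cosh(\beta\zeta_k),$$

where $\beta\in(0,1]$ is fixed, independently of $d$, such that

$$8\beta T\bar\sigma^2\Lambda\le\lambda,\qquad4T\bar\sigma^2\beta^2+2T\beta(\bar r+2\bar\sigma^2)\le\tfrac12.\tag{6}$$

Let $\xi_k=\sinh(\beta\zeta_k)$ for $k\ge1$, and write $\xi=(\xi_1,\dots,\xi_d)$ and $\xi_0=-\sum_{k\ge1}\xi_k$. The next lemma finds an identity whose shift does not increase $\Phi$.

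**Lemma 3** *If $\Phi(x)\ge2d$, there are $i\ne j$ in $\{0,\dots,d\}$ with*

$$\min\{-\xi_i,\xi_j\}\ge\frac{\lambda\,\Phi(x)}{24\Lambda d^{3/2}},\qquad\Phi(x^{ij})\le\Phi(x)\quad\text{for all }\tau\in[0,T].$$

*Proof* From $\cosh\le1+|\sinh|$ we get $|\xi|\ge\Phi/(2\sqrt d)\ge\sqrt d$. Hence the vector $(\cosh\beta\zeta_k)_{k\ge1}$ has norm at most $2|\xi|$. For $i=0,\dots,d$, define

$$t_i=\sum_{k=1}^dC_{ik}\xi_k,\qquad\kappa_i=2\beta T\sum_{k=1}^dC_{ik}^2\cosh(\beta\zeta_k).$$

Note that $t_0=\kappa_0=0$. The symmetric matrix $(C_{ik}^2)$ has row sums at most $\Lambda\bar\sigma^2$. By (6), $|\kappa|\le\lambda|\xi|/2$. Each argument $\beta\zeta_k$ moves by at most $2\beta T\bar\sigma^2\le1/4$ under a shift, so Taylor's formula gives

$$\Phi\big(x+TC(\mathbf e_i-\mathbf e_j)\big)-\Phi(x)\le\beta T\big((t_i+\kappa_i)-(t_j-\kappa_j)\big).$$

Let $\theta=\lambda|\xi|/(6\Lambda(d+1))$, which is at least the lower bound in the statement. Put $I_-=\{i:\xi_i\le-\theta\}$ and $I_+=\{j:\xi_j\ge\theta\}$. As $\Phi$ is convex, it suffices to find $i\in I_-$ and $j\in I_+$ with $t_i+\kappa_i\le t_j-\kappa_j$.

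Suppose there is no such pair. The positive parts of $\xi_0,\dots,\xi_d$ sum to at least $|\xi|/2$, so $I_+$ is not empty. Let $t_*=\max_{j\in I_+}(t_j-\kappa_j)$. Then $\xi_k(t_k-t_*)\le|\xi_k|\kappa_k$ for $k\in I_-\cup I_+$. For the other indices, $|\xi_k|<\theta$ and $|t_k-t_*|\le\frac52\Lambda|\xi|$. Since $\sum_{k=0}^d\xi_k=0$,

$$\lambda|\xi|^2\le\xi^\top C\xi=\sum_{k=0}^d\xi_k(t_k-t_*)\le\Big(\frac12+\frac5{12}\Big)\lambda|\xi|^2,$$

a contradiction. □

We also need an interior gradient estimate with an explicit dependence on $d$. The reflection argument is classical, see Brandt (1969).

**Lemma 4** *Let $U$ be of class $C^{1,2}$ on $[-\varrho^2,0]\times\{|z|\le\varrho\}$, with $|U|\le E$ and $|\partial_\tau U-\frac12\Delta U|\le F$. Then $|\nabla U(0,0)|\le(d+1)E/\varrho+\varrho F$.*

*Proof* After a rotation, it suffices to bound $\partial_{z_1}U$. By the maximum principle on the half-cylinder $z_1>0$, the part of $U$ that is odd in $z_1$ is bounded in modulus by

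$$\frac E{\varrho^2}(|z|^2-\tau)+\Big(\frac{(d+1)E}{\varrho^2}+F\Big)z_1(\varrho-z_1).$$

Evaluate at $\tau=0$ and $z=z_1\mathbf e_1$, divide by $z_1$, and let $z_1\to0$. □

**Theorem 2** *Assume $C\le\Lambda I$. There are constants $c_0,c$, depending only on $T,\bar r,\bar\sigma,\lambda,\Lambda$, with the following property. On a cube with $\ell\ge a_0+c_0\log(2d)$, every admissible $v$ satisfies*

$$|v-u|\le c\,d^{3/2}\,\mathcal J_\infty(v)\,n\qquad\text{on }[0,T]\times\Omega',\quad\Omega'=x^0+[-\ell/2,\ell/2]^d .$$

*Moreover, $u$ is the only admissible function on $\mathcal Q$ at which $\mathcal J$ vanishes.*

*Proof* Let $M=e^{\beta\ell}/2$, $\varphi=1-\Phi/M$ and $\Omega_*=\{\varphi>0\}$. The closure of $\Omega_*$ lies in the open cube. On $\Omega_*$ we have $|\nabla\varphi|_1\le\beta$ and $|C:\nabla^2\varphi|\le\bar\sigma^2\beta^2$. For large $c_0$, also $M\ge4d$ and $\varphi\ge1/2$ on $\Omega'$.

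Put $U=v-u$ and $\delta=\mathcal J_\infty(v)$, and define

$$q=1+\tau+\frac{\sqrt\tau}\varphi,\qquad\Gamma=\sup_{[0,T]\times\Omega_*}\frac{|U|}{nq}.$$

We show that $\Gamma\le c\,d^{3/2}\delta$, and may assume $\Gamma>\delta$. The quotient has upper limit at most $\delta$ as $\tau\to0$. It tends to zero at lateral boundary points with $\tau>0$. Thus the supremum is attained at some $(\tau,x)$ with $\tau>0$ and $\varphi(x)>0$. After a change of sign, $U=\Gamma nq$ at this point, and so

$$\nabla U=\Gamma\,\nabla(nq),\qquad\Gamma\,\mathcal R(nq)\le\mathcal RU\le\delta n.\tag{7}$$

*Step 1: the point is close to the boundary.* Since $\mathcal Rn=0$ and $|\nabla n|_1\le n$,

$$\begin{aligned}\frac{\mathcal R(nq)}n&=\partial_\tau q-\Big(b+\frac{C\nabla n}n\Big)\cdot\nabla q-\frac12C:\nabla^2q\\&\ge1+\frac1{\sqrt\tau\,\varphi}\Big(\frac12-\frac{\tau\bar\sigma^2\beta^2}{\varphi^2}-\frac{\tau\beta(\bar r+2\bar\sigma^2)}\varphi\Big).\end{aligned}$$

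If $\varphi\ge\frac12\sqrt{\tau/T}$, the right-hand side is at least one by (6). Then (7) gives $\Gamma\le\delta$, which we have excluded. Hence $\varphi<\frac12\sqrt{\tau/T}$, and in particular $\Phi>M/2$.

From now on, $\varphi$, $n$ and $q$ denote the values at $(\tau,x)$. With $Y=n\sqrt\tau/\varphi^2$, we have $q\le c\sqrt\tau/\varphi$ and $n\le nq\le cY$.

*Step 2: one derivative is large.* Take $i,j$ from Lemma 3. Then $\min\{-\xi_i,\xi_j\}\ge M/(c\,d^{3/2})$ and $\zeta_i\le0\le\zeta_j$. At least one of the two indices is non-zero, so $\zeta_j-\zeta_i\ge\ell-c\log(2d)$. Therefore

$$\eta:=e^{a_1-(\zeta_j-\zeta_i)}\le(2d)^{c-c_0}.$$

For large $c_0$ we have $\eta<1$. Also $\varphi(x^{ij})\ge\varphi>0$, so $(\tau,x)\in\mathcal Q_{ij}$ by (2). For every index, including $0$, (7) gives

$$D_iU=\Gamma\big(qe^{y_i}+Y\beta\xi_i/M\big).$$

By (2), $e^{y_i}\le\eta n$. Hence

$$|D_iU(\tau,x)|\ge\Gamma Y\Big(\frac1{c\,d^{3/2}}-c\eta\Big).\tag{8}$$

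*Step 3: the derivative at the shifted point is controlled.* Let $\varrho=\varphi/c_1$ with a sufficiently large constant $c_1$. Consider the points

$$(\tau-s,\ x^{ij}+sb+Az),\qquad0\le s\le\varrho^2,\quad|z|\le\varrho .$$

By Step 1, $\varrho^2\le\tau/2$. The spatial points are within $\varphi/2$ of $x^{ij}$ in the maximum norm. On this set, $1-\Phi/M$ is therefore at least $\varphi/2$, and the notional is at most $cn$. Consequently $|U|$ and $|\mathcal RU-rU|$ are both at most $c\,\Gamma n\sqrt\tau/\varphi$ there. Lemma 4 gives $|A^\top\nabla U(\tau,x^{ij})|\le c\,d\,\Gamma Y$. Since $|D_jU|\le|U|+\sqrt{d/\lambda}\,|A^\top\nabla U|$,

$$|D_jU(\tau,x^{ij})|\le c\,d^{3/2}\,\Gamma Y.\tag{9}$$

*Step 4: conclusion.* By Lemma 1, $|\mathcal S_{ij}U|\le\delta n$. Thus $|D_iU(\tau,x)|\le\eta|D_jU(\tau,x^{ij})|+c\delta Y$. With (8) and (9),

$$\Gamma\Big(\frac1{c\,d^{3/2}}-c\,d^{3/2}\eta\Big)\le c\delta .$$

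None of the constants $c$ depends on $c_0$. For large $c_0$, we obtain $\Gamma\le c\,d^{3/2}\delta$. As $q\le c$ on $[0,T]\times\Omega'$, the estimate follows.

If $\mathcal J(v)=0$, then $\mathcal J_\infty(v)=0$ by continuity. So $U$ vanishes on $[0,T]\times\Omega'$ and solves $\mathcal RU=0$ in $\mathcal Q$. Solutions of the heat equation are real analytic in space, and hence $U=0$ in $\mathcal Q$. □

### 3.4 Smaller cubes do not suffice

The growth of the cube in Theorem 2 cannot be avoided. On smaller cubes, the equation and all identities have a further solution with the same initial values.

**Theorem 3** *Let $r=0$, $C=\sigma^2I$, $w_i=1/d$ and $K>0$. Consider a cube $(x_{\min},x_{\max})^d$ of side $\ell_0\le\frac12\log d-9$. There is an admissible $V\not\equiv0$ with*

$$\mathcal J(u+sV)=\mathcal J_\infty(u+sV)=0\qquad\text{for all }s\in\mathbb R.$$

*Proof* We write $h=\sigma^2\tau$ and denote the imaginary unit by $\mathrm i$. For $\alpha>0$, define

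$$\chi(h,\alpha)=\mathbb E\exp\big(\mathrm i\alpha e^{\sqrt hZ_1-h/2}\big),\qquad F(h,\alpha)=\frac1{2\pi\mathrm i}\int_{\operatorname{Re}\nu=p}\frac{\alpha^\nu e^{\mathrm i\pi\nu/2}e^{h\nu(\nu-1)/2}}{\Gamma(1+\nu)}\,\mathrm d\nu,$$

where $\Gamma$ is now the gamma function. The integrand is entire and has Gaussian decay on vertical strips, so $F$ does not depend on $p$. Both functions solve

$$\partial_hf=\tfrac12\alpha^2\partial_\alpha^2f,\qquad\partial_\alpha f(h,\alpha)=\mathrm i\,f(h,\alpha e^h).\tag{10}$$

For $\chi$, the second equation is the Cameron–Martin formula. For $F$, it follows from the substitution $\nu\mapsto\nu+1$.

*Step 1: bounds.* For $p\ge0$, the standard inequality $|\Gamma(1+p+\mathrm it)|\ge\Gamma(1+p)/\sqrt{\cosh\pi t}$ gives

$$|F(h,\alpha)|\le h^{-1/2}e^{\pi^2/(2h)}\,\frac{\alpha^pe^{hp^2/2}}{\Gamma(1+p)}.\tag{11}$$

In the Gaussian integral for $\chi$, we shift the variable $\sqrt hZ_1$ by $\mathrm i\theta$ with $0<\theta\le1$. Using $e^{-t}\le(k/(et))^k$ for $t,k>0$, we get

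$$|\chi(h,\alpha)|\le e^{\theta^2/(2h)}\Big(\frac k{e\alpha\sin\theta}\Big)^ke^{hk(k+1)/2}.\tag{12}$$

*Step 2: construction.* With $\alpha_k=\omega e^{x_k}/d$, let

$$\Pi(\omega,x)=F(h,\alpha_1)\prod_{k=2}^d\chi(h,\alpha_k),$$

$$V=\int_0^\infty e^{-\mathrm i\omega K}\,\frac\Pi{\omega^2}\,\mathrm d\omega,\qquad P=\mathrm i\int_0^\infty e^{-\mathrm i\omega K}\,\frac\Pi\omega\,\mathrm d\omega .$$

By (10)–(12), $\Pi$ and its derivatives decay faster than any power as $\omega\to0$ and as $\omega\to\infty$. This holds locally uniformly in $h>0$ and $x$, so we may differentiate under the integral.

Equation (10) gives $\mathcal RV=0$ and $D_kV(\tau,x)=e^{y_k}P(\tau,x+h\mathbf e_k)$ for $k\ge1$. Since $\sum_k\partial_{x_k}\Pi=\omega\partial_\omega\Pi$, integration by parts gives

$$D_0V=-\int_0^\infty e^{-\mathrm i\omega K}\partial_\omega(\Pi/\omega)\,\mathrm d\omega=-KP.$$

Thus $D_kV(\tau,x)=s_ke^{y_k}P(\tau,x+\tau C\mathbf e_k)$ for $k=0,\dots,d$. This implies $\mathcal S_{ij}V=0$ on all of $\mathbb R^d$.

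*Step 3: initial values.* Let $h\le1$. We apply (11) with $p=1/h$ and with $p=1/h+2$. In both cases $\Gamma(1+p)\ge(eh)^{-1/h}$, so

$$|F(h,\alpha_1)|\le e^4h^{-1/2}\min\{1,\alpha_1^2\}\,(e^7\alpha_1h)^{1/h}.$$

On the closed cube, $\alpha_k\ge e^{-\ell_0}\alpha_1$. We apply (12) with $\theta=(d-1)^{-1/2}$ and exponent $\theta^2/h$, which gives

$$\prod_{k=2}^d|\chi(h,\alpha_k)|\le\Big(\frac{2\theta e^{\ell_0}}{\alpha_1h}\Big)^{1/h}.$$

The powers of $\alpha_1h$ cancel in the product. Hence $|V|$ is at most a constant times $h^{-1/2}(2\theta e^{7+\ell_0})^{1/h}$. The assumption on $\ell_0$ makes the base smaller than one. So $V\to0$ uniformly on the cube as $\tau\to0$.

*Step 4: $V$ is not zero.* Suppose that $V(\tau,\cdot)$ vanishes on the cube for some $\tau>0$. By spatial analyticity, it vanishes on $\mathbb R^d$. Translating $x$ along $(1,\dots,1)$ and rescaling $\omega$ gives

$$\int_0^\infty e^{-\mathrm i\omega K'}\,\Pi(\omega,x)\,\omega^{-2}\,\mathrm d\omega=0\qquad\text{for all }K'>0.$$

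The left-hand side is holomorphic for $\operatorname{Im}K'<0$ and continuous up to the real axis. It therefore vanishes identically, and $\Pi(\cdot,x)=0$. Each factor of $\Pi$ is real analytic in $\omega>0$, so one factor vanishes identically. This is impossible: $\chi\to1$ as $\alpha\to0$, and $F$ has a non-zero Mellin transform. The real or the imaginary part of $V$ has the required properties. □

### 3.5 Application to the deep parametric PDE method

It remains to show that small networks achieve a small augmented loss, despite the kink. We consider basket calls and let $c$ depend on $K$ as well.

**Lemma 5** *Consider a basket call, and let $0<\delta<1$ and $\bar x\ge2$. Assume $|x|_\infty\le\bar x$ on $\mathcal Q$ for all $\mu$. There is a network $v\in\Theta(L,W)$ with*

$$L\le c\log(2d/\delta),\qquad W\le c\,(d/\delta)^c\log\bar x,$$

*such that, for all $\mu\in\mathcal P$, $|\mathcal Rv|\le\delta$ on $\mathcal Q$, $|v(0,\cdot)-g|\le\delta$ on $\Omega(0)$, and $|\mathcal S_{ij}v|\le\delta$ on each $\mathcal Q_{ij}$.*

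*Proof* It suffices to obtain residuals of size $c\delta$. The forward $\sum_kw_ke^{x_k}-Ke^{-r\tau}$ is annihilated by $\mathcal R$ and by all $\mathcal S_{ij}$. By put–call parity, we may approximate the put and add the forward at the end.

*Step 1: smoothing the payoff.* Let $t=K-\sum_kw_ke^{x_k}$ and

$$f(x)=\phi(t),\qquad\phi(t)=\frac t2\big(1+\tanh(t/\delta)\big).$$

Then $|f-t_+|\le c\delta$ and $|f|\le c$. Write $|\cdot|_1$ for the sum of the absolute entries of a tensor. The derivatives of $\phi$ decay exponentially for negative $t$, so the chain rule gives

$$|\nabla^kf|_1\le c\sum_{l=1}^k(K-t)^l|\phi^{(l)}(t)|\le c\,\delta^{1-k},\qquad k=1,2,3.\tag{13}$$

For $i,j\ge1$, a direct computation shows

$$\mathcal S_{ij}f=0,\qquad\mathcal S_{0j}f=\phi-t\phi',\qquad\mathcal S_{i0}f=K^{-1}e^{y_i}(\phi-t\phi').$$

Here $|\phi-t\phi'|\le c\delta e^{-|t|/\delta}$ and $e^{y_i}\le K+|t|$. By Lemma 1, $|\mathcal S_{ij}u_f|\le c\delta$.

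*Step 2: removing square roots.* By Jackson's theorem, there is a polynomial $p$ of degree at most $c\delta^{-10}$ with $p(0)=\delta^{3/2}$ whose derivative is within $\delta^5$ of that of $\sqrt{\tau+\delta^3}$ on $[0,T]$. Then

$$|p^2-\tau|+|(p^2)'-1|\le c\delta^3,\qquad|p'|\le c\delta^{-2}.$$

In the second parametrisation, we also replace $\sqrt{1-\rho^2}$ by a polynomial of degree at most $c(d/\delta)^c$. This gives a matrix $\tilde A$ such that $\tilde C=\tilde A\tilde A^\top$ differs from $C$ by at most $\delta^3$ in each entry. In the first parametrisation, we take $\tilde A=A$. Define

$$\bar u(\tau,x)=e^{-r\tau}\,\mathbb Ef\big(x+\tau b+p(\tau)\tilde AZ\big).$$

Gaussian integration by parts gives

$$\mathcal R\bar u=\tfrac12e^{-r\tau}\big((p^2)'\tilde C-C\big):\mathbb E\nabla^2f,$$

which is at most $c\delta$ in modulus by (13). The same formula, applied along the segment between the covariances $\tau C$ and $p^2\tilde C$, gives

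$$|\bar u-u_f|+|\nabla(\bar u-u_f)|_1\le c\delta.$$

The coefficient in (1) is below one on $\mathcal Q_{ij}$. Thus all residuals of $\bar u$ for the put are at most $c\delta$.

*Step 3: sampling.* Consider the functions $\partial^\gamma f(x'+BZ)$ and $Z_k\,\partial^\gamma f(x'+BZ)$ of $Z$. Here $\gamma$ is a multi-index with $|\gamma|\le2$, $|x'|_\infty\le\bar x+c$, and the entries of $B$ are bounded by $c$.

By (13), these functions have sub-Gaussian norm at most $c/\delta$. They are Lipschitz in $(x',B)$ for the maximum norm, with constant $c\delta^{-2}(1+|Z|_1)^2$. For independent samples of $Z$, the empirical mean of this constant is at most $c\,d^2\delta^{-2}$ with probability $3/4$.

Let $\delta'=\delta^3/d^4$, and take a grid in $(x',B)$ of mesh $\delta'\delta^2/(cd^2)$. The logarithm of its cardinality is at most $c\,d^2\log(\bar xd/\delta)$. Hoeffding's inequality and a union bound give a sample of size at most $c(d/\delta)^c\log\bar x$ for which all empirical means are within $\delta'$ of their expectations.

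Replace the expectation in $\bar u$ by this empirical mean. The value, the time derivative and each spatial derivative up to order two change by at most $c\delta/d^2$, uniformly in $(\tau,x,\mu)$. The residuals remain bounded by $c\delta$.

*Step 4: emulation.* The resulting function, with the forward added, is computed from $(\tau,x,\mu)$ by affine maps, products, exponentials and hyperbolic tangents. With binary trees for products, this takes $c\log(2d/\delta)$ layers of at most $c(d/\delta)^c\log\bar x$ operations. As $\kappa\downarrow0$,

$$\frac{\tanh\kappa t}\kappa\to t,\qquad\frac{\tanh(1+\kappa t)+\tanh(1-\kappa t)-2\tanh1}{\kappa^2\tanh''(1)}\to t^2,\qquad\frac{1+\tanh\frac{t+\log\kappa}2}{2\kappa}\to e^t$$

in $C^2$ on compact sets. The first two constructions also appear in Glau and Wunderlich (2023, Lemma 2). Products follow by polarisation. Our function is therefore a $C^2$-limit of tanh networks of the same depth and four times the width. The residuals are continuous under such limits. □

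Let $\overline{\mathcal J}$ be the mean of $\mathcal J$ over $\mathcal P$, and let $\overline{\mathcal J}_\infty$ be the supremum of $\mathcal J_\infty$ over $\mathcal P$. Stability and approximation now combine to a convergence rate.

**Theorem 4** *Consider a basket call with $a_0+|x^0|_\infty\le\bar a\log(2d)$, and let $c$ also depend on $\bar a$. For $0<\varepsilon<1$, there are*

$$L\le c\log(2d/\varepsilon),\qquad W\le c\,(d/\varepsilon)^c,\qquad\delta=\varepsilon/(c\,d^{5/2})$$

*such that the following hold.*

*(a) Take the tube with $R=\max\{d,12a\sqrt{d/\lambda}\}$. If $v\in\Theta(L,W)$ satisfies $\overline{\mathcal J}(v)\le\inf_{\Theta(L,W)}\overline{\mathcal J}+\delta^2$, then the mean of $(v-u)^2$ over $\mathcal Q$ and $\mathcal P$ is at most $\varepsilon^2$.*

*(b) Assume $C\le\Lambda I$, let $c$ depend on $\Lambda$, and take the cube with $\ell=a_0+c_0\log(2d)$. If $v\in\Theta(L,W)$ satisfies $\overline{\mathcal J}_\infty(v)\le\inf_{\Theta(L,W)}\overline{\mathcal J}_\infty+\delta$, then $|v-u|\le\varepsilon n$ on $[0,T]\times\Omega'\times\mathcal P$.*

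*Proof* In both cases, Lemma 5 applies with $\bar x=cd$.

*Part a* The infimum is at most $(2+d(d+1))\delta^2$. Since $d\le R\le cd$, Theorem 1 holds with $c_*\le cd^3$. The mean-square error is thus at most $cd^5\delta^2$.

*Part b* As $n\ge Ke^{-\bar rT}$, the infimum is at most $c\delta$. Theorem 2 bounds the relative error by $cd^{3/2}\delta$.

A sufficiently large constant in the definition of $\delta$ gives both claims. □

## 4 Applications in credit risk management

In an exposure calculation, the pricer is evaluated at simulated log-prices for each future date $t$. The expected exposure is the mean of the resulting values, and the potential future exposure is an order statistic. The stability estimates bound the part of their error that is caused by the pricer. They apply to any admissible pricer, however it was trained.

For the risk-neutral measure, write $X_t=x^0+tb+AB_t$ with a standard Brownian motion $B$. On the tube, define the residual along these paths by

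$$\mathcal J_{\rm path}(v)=\mathbb E\big[|v(0,X_T)-g(X_T)|\,\mathbf 1_{\{|B_T|<R\}}\big]+\int_0^T\mathbb E\big[|\mathcal Rv(T-s,X_s)|\,\mathbf 1_{\{|B_s|<R\}}\big]\mathrm ds .$$

**Corollary 1** *Let $v$ be admissible and $t\in[0,T]$.*

*(a) In the setting of Theorem 2, take any finite set of scenarios in $\Omega'$ at date $t$, and let $\eta=c\,d^{3/2}\mathcal J_\infty(v)$. Replacing $u$ by $v$ changes the expected exposure by at most $\eta$ times the mean notional. It changes the potential future exposure, at every risk level, by at most $\eta$ times the largest notional.*

*(b) In the setting of Theorem 1, assume also $R^2\ge16dT$. Then*

$$\mathbb E\big[|v-u|(T-t,X_t)\,\mathbf 1_{\{|B_t|\le R/2\}}\big]\le\mathcal J_{\rm path}(v)+c\sqrt{c_*\mathcal J(v)} .$$

*Proof* *Part a* Apply Theorem 2 to each scenario. Order statistics are $1$-Lipschitz in the maximum norm.

*Part b* The point $(T-t,X_t)$ has the coordinate $z=B_t$. Choose a smooth radial cut-off $0\le\vartheta\le1$ that equals one for $|z|\le R/2$ and zero for $|z|\ge3R/4$, with $|\nabla\vartheta|\le c/R$ and $|\Delta\vartheta|\le cd/R^2$. On the annulus between these radii, $\psi\ge R/5$. For $U=v-u$, the assumption on $R$ therefore gives

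$$|\mathcal R(\vartheta U)|\le\vartheta\,|\mathcal Rv|+c\,\big(|U|+\psi|\nabla_zU|\big)\mathbf 1_{\{R/2\le|z|\le3R/4\}}.$$

Let $\varkappa=R^2/(sd)$, which is at least $16$ for $0<s\le T$. On the annulus, the density of $B_s$ times the volume of the ball of radius $R$ is at most $(\varkappa e^{1-\varkappa/4})^{d/2}\le1$. We apply the Feynman–Kac formula to $\vartheta U$. The initial values and the term $\vartheta|\mathcal Rv|$ contribute at most $\mathcal J_{\rm path}(v)$. The remaining term is bounded by the Cauchy–Schwarz inequality and Theorem 1. □

Part (a) makes no assumption on the real-world model that generates the scenarios. In part (b), all terms on the right are averages of residuals inside the bounded domain. For $t=0$, it bounds the error of today's price.

## 5 Conclusion

A loss made of the equation and the payoff on a bounded domain does not determine the price of a basket option. We have shown that the two-point identities (1) supply the missing information once the domain is large enough. They give error bounds with no boundary data and no truncation term. For cubes and well-conditioned covariances, the required side length has the sharp order $\log d$.

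For basket calls, near-minimisers of the augmented losses converge to the true parametric price, with networks of polynomial size and on domains that do not depend on the accuracy. It remains open to find the smallest domain on which the identities determine the price for a given small number of assets, and to include the sampling and optimisation errors.

## References

Berner, J., Dablander, M., & Grohs, P. (2020). Numerically solving parametric families of high-dimensional Kolmogorov partial differential equations via deep learning. *Advances in Neural Information Processing Systems, 33*.

Brandt, A. (1969). Interior Schauder estimates for parabolic differential- (or difference-) equations via the maximum principle. *Israel Journal of Mathematics, 7*, 254–262.

de Bruijn, N. G. (1953). The difference-differential equation $F'(x)=e^{\alpha x+\beta}F(x-1)$, I, II. *Indagationes Mathematicae, 15*, 449–464.

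De Ryck, T., & Mishra, S. (2022). Error analysis for physics-informed neural networks (PINNs) approximating Kolmogorov PDEs. *Advances in Computational Mathematics, 48*, 79.

Ehrhardt, M., & Mickens, R. E. (2008). A fast, stable and accurate numerical method for the Black–Scholes equation of American options. *International Journal of Theoretical and Applied Finance, 11*(5), 471–501.

Geman, H., El Karoui, N., & Rochet, J.-C. (1995). Changes of numéraire, changes of probability measure and option pricing. *Journal of Applied Probability, 32*(2), 443–458.

Glau, K., & Wunderlich, L. (2022). The deep parametric PDE method and applications to option pricing. *Applied Mathematics and Computation, 432*, 127355. arXiv:2012.06211.

Glau, K., & Wunderlich, L. (2023). Neural network expression rates and applications of the deep parametric PDE method in counterparty credit risk. *Annals of Operations Research*. https://doi.org/10.1007/s10479-023-05315-4.

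Grohs, P., Hornung, F., Jentzen, A., & von Wurstemberger, P. (2018). A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black–Scholes partial differential equations. arXiv:1809.02362.

Han, H., & Wu, X. (2003). A fast numerical method for the Black–Scholes equation of American options. *SIAM Journal on Numerical Analysis, 41*(6), 2081–2095.

Hornik, K. (1991). Approximation capabilities of multilayer feedforward networks. *Neural Networks, 4*(2), 251–257.

Hu, D., Sayit, H., Tchoneteck, S., & Viens, F. (2026). Beyond lognormal sums: A four-moment probability framework for basket and spread option pricing. arXiv:2608.21498.

in 't Hout, K. J., & Snoeijer, J. (2019). Numerical valuation of Bermudan basket options via partial differential equations. arXiv:1909.01164.

Kangro, R., & Nicolaides, R. (2000). Far field boundary conditions for Black–Scholes equations. *SIAM Journal on Numerical Analysis, 38*(4), 1357–1368.

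Leipnik, R. B. (1991). On lognormal random variables: I. The characteristic function. *Journal of the Australian Mathematical Society, Series B, 32*(3), 327–347.

Sirignano, J., & Spiliopoulos, K. (2018). DGM: A deep learning algorithm for solving partial differential equations. *Journal of Computational Physics, 375*, 1339–1364.

Villarino, J. P., Leitao, Á., & García-Rodríguez, J. A. (2022). Boundary-safe PINNs extension: Application to non-linear parabolic PDEs in counterparty credit risk. arXiv:2210.02175.

Windcliff, H., Forsyth, P. A., & Vetzal, K. R. (2004). Analysis of the stability of the linear boundary condition for the Black–Scholes equation. *Journal of Computational Finance, 8*(1), 65–92.

Zhu, Y.-L., & Li, J. (2003). Multi-factor financial derivatives on finite domains. *Communications in Mathematical Sciences, 1*(2), 343–359.
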